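# A short proof of the oracle property for penalized U-estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Ma (2010) state consistency and the oracle property for the penalized smoothed partial rank estimate. Known arguments for such estimates rest on the entropy theory of degenerate U-processes. This article gives a short proof that replaces that theory with a pairing argument for linear forms. Apart from the law of large numbers and the central limit theorem, the only result quoted is Bonami's inequality for a quadratic form in random signs. Read literally, the printed theorems are false. Two regularity assumptions must hold in a uniform sense, and exact sparsity can fail for bandwidths below $1/n$. The corrected theorems are proved, and three counterexamples show why the corrections are needed.

**Keywords:** U-estimate; oracle property; partial rank estimate; maximal inequality

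## 1. Introduction

A U-estimate is obtained by maximizing a U-statistic, the prototype being Han's maximum rank correlation estimate [2]. Song and Ma [1] study penalized U-estimates and work out their theory for the following model.

**Example (censored transformation model).** An event time $T$ satisfies $g(T)=\beta_0^T\mathbf Z+\varepsilon$ with $g$ unknown and increasing. For a censoring time $C$, the data are $n$ independent copies of $X=(V,\Delta,\mathbf Z)$, where $V=T\wedge C$ and $\Delta=I(T\le C)$. The partial rank estimate of Khan and Tamer [3] maximizes
$$\sum_{i\ne j}\Delta_jI(V_i\ge V_j)\,I(\beta^T\mathbf Z_i>\beta^T\mathbf Z_j).$$

Song et al. [4] smooth this criterion, and [1] adds a penalty in the manner of Fan and Li [5]. Lin and Peng [6] propose a related penalized rank correlation method.

The hard step in the theory is to bound the degenerate part of the criterion uniformly in $\beta$. Sherman [7] does so with Vapnik–Chervonenkis classes and entropy bounds for U-processes [8, 9]. The proofs known to me all follow this route. In [1] the bound is asserted without proof, Zhang et al. [10] start from Sherman's expansion, and Fan et al. [11] refine the argument of [8].

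This article proves the bound directly. Pairing linear forms shows that the parameter space splits into a bounded number of pieces, on each of which a fixed fraction of the pairwise comparisons is constant. A one-line recursion then gives the maximal inequality. Smoothing is treated as a random shift of the index. No entropy bound, uniform law of large numbers, identification theorem or preliminary consistency proof is used.

The pairing comes from Megiddo's linear programming algorithm [12], and the recursion is modeled on the bisection method of Móricz [13]. The resulting inequality is a known special case of the theory in [8, 9], but I have not seen it proved this way. The symmetrization is that of [8], and the final comparison of quadratics follows [7]. Smoothing is also viewed as averaging in [10].

Sections 2 and 3 define the estimate. Section 4 states the theorems and their differences from the printed ones, and Section 5 is a discussion. The proofs are in Appendices A and B. Appendix C contains the counterexamples, on which the proofs do not depend.

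## 2. Smoothly approximated U-estimates

Normalize $\beta=(1,\theta^T)^T$ with $\theta\in\mathbb R^d$. Let $s(t)=1/(1+e^{-t})$ and $s_n(t)=s(t/\sigma_n)$ for a bandwidth $\sigma_n>0$. The smoothed criterion is
$$H_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\Delta_jI(V_i\ge V_j)\,s_n(\beta^T\mathbf Z_i-\beta^T\mathbf Z_j).$$

## 3. Penalized variable selection

Write the true parameter as $\theta_0=(\theta_0^1,\theta_0^2)$, where the $d_1$ entries of $\theta_0^1$ are nonzero and $\theta_0^2=0$. The penalized criterion is
$$Q_n(\theta)=H_n(\theta)-\sum_{k=1}^dp_\lambda(|\theta_k|),\qquad\lambda=\lambda_n. \tag{1}$$
The penalties considered in [1] are the LASSO $\lambda t$, the bridge $\lambda t^\gamma$ with $0<\gamma<1$, and the adaptive LASSO $\lambda|\tilde\theta_k|^{-\gamma}t$ with $\gamma>0$ and $\tilde\theta$ a $\sqrt n$ consistent estimate. To cover the last, $p_\lambda$ may be random and may depend on $k$.

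## 4. Asymptotic properties

Let $W=\beta_0^T\mathbf Z$, and let $R$ consist of the last $d$ covariates. Given $R=r$, let $g^0(w|r)$ be the density of $W$ and $p^0(\delta,v,w|r)$ that of $(\Delta,V,W)$. Here $dv$ may be any dominating measure. For $x=(v,\delta,\mathbf z)$, put
$$\tau(x,\theta)=E\{\Delta I(v\ge V)I(\beta^T\mathbf z>\beta^T\mathbf Z)+\delta I(V\ge v)I(\beta^T\mathbf Z>\beta^T\mathbf z)\},$$
$$A=-\tfrac12E\nabla_2\tau(X,\theta_0),\qquad B=E\{\nabla_1\tau(X,\theta_0)\nabla_1\tau(X,\theta_0)^T\},$$
where $\nabla_1$ and $\nabla_2$ are the gradient and Hessian in $\theta$.

The assumptions keep the labels of [1]. Assumptions A1 and A5 there, and the positivity of the density in A3, are not needed.

- **A2, A6.** $\varepsilon$ is independent of $(C,\mathbf Z)$.
- **A3.** The first covariate has a Lebesgue density given $R$.
- **A4.** $\theta_0$ is interior to a compact parameter set $\Theta$.
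- **A7(a).** In a neighborhood of $\theta_0$, each $\tau(x,\cdot)$ is twice differentiable and $\|\nabla_2\tau(x,\theta)-\nabla_2\tau(x,\theta_0)\|\le M_0(x)\|\theta-\theta_0\|$, with $EM_0(X)<\infty$.
- **A7(b).** For a constant $L$, $\ \sum_\delta\int|p^0(\delta,v,w|r)-p^0(\delta,v,w'|r)|\,dv\le L|w-w'|$.
- **A8.** $\|\nabla_1\tau(X,\theta_0)\|^2$ and $\|\nabla_2\tau(X,\theta_0)\|$ are integrable, and $A$ is nonsingular.
- **A9.** $n\sigma_n^2\to0$.
- **B1.** $p_\lambda\ge0=p_\lambda(0)$, and $p_\lambda$ is twice differentiable on $(0,\infty)$.
- **B2.** For each $\eta>0$ there is $\rho>0$ such that, with probability tending to one, $|p_\lambda''|\le\eta$ within distance $\rho$ of $|\theta_{k0}|$ for all $k\le d_1$.

By A7(b), $g^0$ is a Lipschitz density and so is bounded by a constant $\bar g$. Define
$$D_1=\big(p_\lambda'(|\theta_{k0}|)\operatorname{sgn}\theta_{k0}\big)_{k\le d_1},\qquad D_2=\operatorname{diag}\big(p_\lambda''(|\theta_{k0}|)\big)_{k\le d_1}.$$
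Let $a_n$ and $b_n$ be the largest absolute entries of $D_1$ and $D_2$, or zero if $d_1=0$. Let $A_1$ and $B_1$ be the leading $d_1\times d_1$ blocks of $A$ and $B$.

**Theorem 4.1 (Consistency).** *Under these assumptions, $Q_n$ has a local maximizer $\hat\theta$ in $\Theta$ with $\|\hat\theta-\theta_0\|=O_p(n^{-1/2}+a_n)$.*

**Theorem 4.2 (Oracle property).** *Assume also that $a_n=O_p(n^{-1/2})$ and that, for each $M>0$ and $k>d_1$,*
$$n^{1/2}\inf_{0<t\le Mn^{-1/2}}p_\lambda'(t)\to\infty\quad\text{in probability}. \tag{2}$$
*Then $\hat\theta$ in Theorem 4.1 can be chosen with the following properties.*

*(a) $n^{1/2}\hat\theta^2\to0$ in probability, and*
$$n^{1/2}\big\{(A_1-2D_2)(\hat\theta^1-\theta_0^1)+D_1\big\}\to_dN(0,B_1).$$

*(b) $\hat\theta^2=0$ with probability tending to one, if either of the following holds:*

- ***C1.*** $E\|R\|^2<\infty$ *and* $n\sigma_n/\log^2n\to\infty$;
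- ***C2.*** *for each $n$ and $k>d_1$,* $p_\lambda(t)/t\to\infty$ *as* $t\downarrow0$.

*Under C1, both conclusions hold for every $\sqrt n$ consistent local maximizer.*

For $\lambda\asymp n^{-1/2}$, the adaptive LASSO and the bridge satisfy B2, (2) and the condition on $a_n$. The bridge also satisfies C2, so it has the oracle property for every bandwidth allowed by A9. The adaptive LASSO has it under C1.

The display in (a) corrects misprints in the normalization of [1]. The statements differ from those of [1] in three further respects, **none of which can simply be omitted**.

1. Exact sparsity is claimed in [1] under A9 alone. Example 1 refutes this for $\sigma_n=n^{-\alpha}$, $1<\alpha<2$, whereas C1 covers all $1/2<\alpha<1$. The moment condition in C1 replaces the appeal to "boundedness" made at the same step of [1], which I read as bounded covariates.
2. B2 is the locally uniform version of the hypothesis $b_n\to0$. It is what the Taylor expansions in [1] require, and a condition serving the same purpose appears in [16]. The two versions agree for the penalties of Section 3. Example 2 shows that $b_n\to0$ alone is insufficient.
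3. In [1], A7(b) bounds $\partial p^0/\partial w$ pointwise. This implies the form above when follow-up is bounded, or when the bound is integrable in $v$. Example 3 shows that both theorems can fail under the pointwise bound alone.

## 5. Discussion

Consistency and asymptotic normality are obtained for every bandwidth allowed by A9, with no moment condition on the covariates. Under C1 the proof is shorter still. The two lemmas of Appendix A can then be skipped, and a single union bound controls the degenerate part (see the end of Appendix B).

For penalties with finite slope at zero, I have not settled exact sparsity when $\sigma_n$ is within logarithmic factors of $1/n$. Nor do I show that the second moment in C1 is necessary. As in [1], the proofs are written for the censored transformation model only.

## Appendix A. Proof of Theorem 4.1

Functions of $\theta$ are written as functions of $u=\theta-\theta_0$, and $\sigma=\sigma_n$. Double subscripts on $w,r,W,R$ denote differences, as in $w_{12}=w_1-w_2$. Constants in $\lesssim$ depend only on $d$ and the law of the data.

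### A.1. A maximal inequality

Let $e_1,e_2,\dots$ be independent uniform signs. Bonami's inequality ([14]; [15, Theorem 9.21]) states that $\|F\|_q\le(q-1)\|F\|_2$ for $q\ge2$ and every polynomial $F$ of degree at most two in these signs. In particular,
$$\Big\|\sum_{i\ne j}e_ie_ja_{ij}\Big\|_q\le2q\Big(\sum_{i\ne j}a_{ij}^2\Big)^{1/2}. \tag{3}$$

**Lemma A.1.** *For each $m$ there are $K<\infty$ and $c\in(0,1)$ with the following property. Given $N$ linear forms $\ell$ on $\mathbb R^m$, the space can be partitioned into at most $K$ sets, on each of which at least $cN$ of the indicators $I(\ell>0)$ are constant.*

*Proof.* For $m=1$, use zero and the two open half-lines. Let $m\ge2$, and let $K,c$ be the constants for $m-1$. They apply to any family of forms that all omit the same coordinate.

Keep at least $N/3$ forms whose coefficients of the first coordinate $y_1$ have the same sign. If that sign is zero, apply the induction hypothesis. If only one form is kept, split according to its indicator.

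Otherwise, rescale the forms by positive factors, and reflect $y_1$ if necessary, so that each is $y_1+\alpha y_2+\cdots$. Absorb a median of the $\alpha$'s into $y_1$. We can then form at least $N/9$ disjoint pairs $(\ell,\ell')$ with $\alpha\ge0\ge\alpha'$. In each pair, $\ell-\ell'$ omits $y_1$, and some convex combination $\bar\ell$ of $\ell$ and $\ell'$ omits $y_2$.

Apply the induction hypothesis to the differences. Within each resulting set, apply it again to the forms $\bar\ell$ of the pairs with $I(\ell-\ell'>0)$ constant. This gives at most $K^2$ sets, on each of which $I(\ell-\ell'>0)$ and $I(\bar\ell>0)$ are both constant for at least $c^2N/9$ pairs.

In such a pair, the same member is the larger one throughout the set. If $\bar\ell>0$, the larger member is positive throughout. If $\bar\ell\le0$, the smaller member is nonpositive throughout. Either way, one indicator of the pair is constant. ∎

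**Lemma A.2.** *Let $\ell_{ij}$ be linear forms on $\mathbb R^{d+1}$, and let at most $N$ of the numbers $a_{ij}\in[-1,1]$ be nonzero. Then*
$$E\sup_y\Big|\sum_{i\ne j}e_ie_ja_{ij}I\{\ell_{ij}(y)>0\}\Big|\lesssim\sqrt N.$$

*Proof.* Take $K,c$ from Lemma A.1 and fix $q\ge2$ with $K^{1/q}(1-c)^{1/2}<1$. Let $\Psi(N)$ be the supremum, over all such arrays, of the $L^q$ norm of the displayed supremum.

Apply Lemma A.1 to the forms with $a_{ij}\ne0$. On each set of the partition, the terms with constant indicator form a sum free of $y$, to which (3) applies. At most $(1-c)N$ terms remain. The $L^q$ norm of a maximum of $K$ variables is at most $K^{1/q}$ times their largest norm, so
$$\Psi(N)\le K^{1/q}\big\{2q\sqrt N+\Psi(\lfloor(1-c)N\rfloor)\big\}.$$
Since $\Psi(0)=0$, summing a geometric series gives $\Psi(N)\lesssim\sqrt N$. ∎

### A.2. Expansion of the criterion

The kernel of $H_n$ is $f_u(x_1,x_2)=\delta_2I(v_1\ge v_2)s_n(w_{12}+u^Tr_{12})$. Put $\tau_n(x,u)=Ef_u(x,X)+Ef_u(X,x)$, and for any kernel $f$ let
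$$U_nf=\frac1{n(n-1)}\sum_{i\ne j}\{f(X_i,X_j)-Ef(X_i,\cdot)-Ef(\cdot,X_j)+Ef\}.$$
With $P$ the law of $X$ and $P_n$ the empirical measure, Hoeffding's identity reads
$$H_n(u)=(P_n-\tfrac12P)\tau_n(\cdot,u)+U_nf_u. \tag{4}$$
If $\Lambda$ is an independent standard logistic variable, then $s_n(t)=\Pr(t+\sigma\Lambda>0)$.

*The degenerate part.* Let $X'$ be an independent copy of the sample $X$. The $(i,j)$ summand of $U_nf$ is the conditional mean, given $X$, of
$$f(X_i,X_j)-f(X_i,X_j')-f(X_i',X_j)+f(X_i',X_j').$$
Exchanging $X_i$ and $X_i'$ preserves the joint law and changes the sign of exactly those expressions that involve $i$. Hence, by Jensen's and the triangle inequality, any family of kernels satisfies
$$E\sup_f|U_nf|\lesssim n^{-2}\max_{Y,Y^*\in\{X,X'\}}E\sup_f\Big|\sum_{i\ne j}e_ie_jf(Y_i,Y_j^*)\Big|. \tag{5}$$

Let $\omega_n(\rho)=n\sup_{\|u\|\le\rho}|U_n(f_u-f_0)|$. Fix $\Lambda$. For $\|u\|\le\rho$, the indicators of $w_{12}+\sigma\Lambda+u^Tr_{12}>0$ and of $w_{12}+\sigma\Lambda>0$ can differ only if $|w_{12}+\sigma\Lambda|\le\rho\|r_{12}\|$. That event has probability at most
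$$\pi(\rho)=E\min(1,\,2\bar g\rho\|R_{12}\|),$$
which tends to zero with $\rho$.

Apply (5), and then Lemma A.2 conditionally on the samples. Here $y=(1,u)$, and $a_{ij}$ is $\Delta_jI(V_i\ge V_j)$ times the indicator of that event, so $EN\le n^2\pi(\rho)$. Averaging over $\Lambda$ gives
$$E\omega_n(\rho)\lesssim\pi(\rho)^{1/2}. \tag{6}$$
Thus $\omega_n(\rho)=O_p(1)$. By monotonicity, $\omega_n(\rho_n)=o_p(1)$ whenever $\rho_n=o_p(1)$.

*The smoothing error.* Put
$$J(x,X)=\Delta I(v\ge V)-\delta I(V\ge v),\qquad F_x(t|R)=E\{J(x,X)I(W<t)\mid R\}.$$
By A7(b), $F_x'$ is bounded by $\bar g$ and is $L$-Lipschitz. Since $s_n(-t)=1-s_n(t)$,
$$\tau_n(x,u)=\delta\Pr(V\ge v)+EF_x\{w+u^T(r-R)+\sigma\Lambda\mid R\}. \tag{7}$$
The same formula with $\sigma=0$ gives $\tau$, because A3 excludes ties in the index. As $E\Lambda=0$, Taylor's formula yields
$$\sup_{x,u}|\tau_n-\tau|\lesssim\sigma^2=o(1/n). \tag{8}$$

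*The smooth part.* Note that $\Delta_2I(V_1\ge V_2)=I(T_2\le T_1\wedge C_1\wedge C_2)$. Let $m_{12}$ be the probability of this event given both covariate vectors and both censoring times. Exchanging $\varepsilon_1$ and $\varepsilon_2$ shows that $m_{12}\ge m_{21}$ when $W_1\ge W_2$. Hence $P\tau(\cdot,u)\le E\max(m_{12},m_{21})$, with equality at $u=0$.

By A7(a) and A8, it follows that $P\nabla_1\tau(\cdot,0)=0$ and that $A$ is positive definite. Thus $G_n=P_n\nabla_1\tau(\cdot,0)$ satisfies $n^{1/2}G_n\to_dN(0,B)$. Taylor's formula and the law of large numbers give, uniformly near $u=0$,
$$(P_n-\tfrac12P)\{\tau(\cdot,u)-\tau(\cdot,0)\}=u^TG_n-\tfrac12u^T\{A+o_p(1)\}u+O_p(\|u\|^3).$$

Combine this with (4) and (8), and expand the first $d_1$ penalty terms using B2. With $S_n=G_n-(D_1,0)$,
$$Q_n(u)-Q_n(0)=u^TS_n-\tfrac12u^TAu-\sum_{k>d_1}p_\lambda(|u_k|)+\zeta_n(u). \tag{9}$$
For each $\eta>0$ there is $\rho>0$ such that, with probability tending to one,
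$$|\zeta_n(u)|\le\eta\|u\|^2+\{\omega_n(\|u\|)+o(1)\}/n\quad\text{for all }\|u\|\le\rho. \tag{10}$$

### A.3. The rate

Let $\mu$ be the smallest eigenvalue of $A$. Take $\rho$ as in (10) for $\eta=\mu/4$, small enough that the ball lies in the parameter set. By B1, $Q_n$ is upper semicontinuous, so it has a maximizer $\hat u$ on $\|u\|\le\rho$. From $Q_n(\hat u)\ge Q_n(0)$,
$$\tfrac14\mu\|\hat u\|^2\le\|\hat u\|\,\|S_n\|+O_p(1/n).$$
Hence $\|\hat u\|=O_p(n^{-1/2}+a_n)$.

If $\|\hat u\|<\rho$, take $\hat\theta=\theta_0+\hat u$. Otherwise, let $\hat\theta$ maximize $Q_n$ over $\Theta$; then $\|\hat\theta-\theta_0\|\le\|\hat u\|\operatorname{diam}(\Theta)/\rho$. ∎

## Appendix B. Proof of Theorem 4.2

*Part (a).* Now $\hat u$ and $S_n$ are $O_p(n^{-1/2})$, so $\hat\theta=\theta_0+\hat u$ with probability tending to one. By (6) and (10), $\zeta_n$ is $o_p(1/n)$ at any random point of order $O_p(n^{-1/2})$.

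From $Q_n(\hat u)\ge Q_n(0)$ and (9) we get $\sum_{k>d_1}p_\lambda(|\hat u_k|)=O_p(1/n)$. Since $p_\lambda(t)\ge t\inf_{(0,t]}p_\lambda'$, condition (2) forces $\hat u_k=o_p(n^{-1/2})$ for $k>d_1$.

Next compare $\hat u$ with $u_*=(A_1^{-1}S_n^1,0)$, where the superscript 1 selects the first $d_1$ entries. Dropping the penalty in (9) and completing the square,
$$0\le Q_n(\hat u)-Q_n(u_*)\le-\tfrac12(\hat u^1-u_*^1)^TA_1(\hat u^1-u_*^1)+o_p(1/n).$$
Therefore
$$A_1\hat u^1+D_1=G_n^1+o_p(n^{-1/2}). \tag{11}$$
Since $D_2=o_p(1)$, part (a) follows.

*Part (b) under C2.* Define $\hat u$ instead by maximizing over the part of the ball where $u_k=0$ for all $k>d_1$. The arguments above compare $\hat u$ only with $0$ and $u_*$, so they still apply.

If $\|\hat u\|<\rho$, then $\hat u$ is also a local maximizer in $\mathbb R^d$. Indeed, for the given sample $H_n$ is Lipschitz. By C2, setting the last $d-d_1$ coordinates of a nearby point to zero cannot decrease $Q_n$.

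*Part (b) under C1.* We claim that
$$\sup_{\|u\|\le1}\|\nabla_1U_nf_u\|=o_p(n^{-1/2}). \tag{12}$$
Let $\dot f_u$ be a partial derivative of $f_u$. For large $n$ it is Lipschitz in $u$ with constant $n^2\|r_{12}\|^2$. So, at an expected cost of $O(1/n)$, we may restrict $u$ to an $n^{-3}$-net with $O(n^{3d})$ points. Applying (5), and then (3) with $q=\log n$, gives
$$E\max_u|U_n\dot f_u|\lesssim\frac{\log n}{n^2}\max_{Y,Y^*}\Big\{E\max_u\sum_{i\ne j}\dot f_u(Y_i,Y_j^*)^2\Big\}^{1/2}.$$

The summand is at most $2\sigma^{-2}(\|R_i\|^2+\|R_j^*\|^2)\,t_{ij}(u)$, where $t_{ij}(u)\in[0,1]$ is $s'$ evaluated at the difference of the two indices divided by $\sigma$. Given $Y_i$, the $t_{ij}(u)$ for $j\ne i$ are independent with means at most $\bar g\sigma$. Since $e^t\le1+2t$ on $[0,1]$, Jensen's inequality gives
$$E\Big\{\max_u\sum_{j\ne i}t_{ij}(u)\,\Big|\,Y_i\Big\}\le\log\sum_ue^{2\bar gn\sigma}\lesssim n\sigma.$$
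The same holds with $i$ and $j$ interchanged. The expectation in braces is therefore $O(n^2/\sigma)$, and
$$E\max_u|U_n\dot f_u|\lesssim\frac{\log n}{n\sqrt\sigma}=o(n^{-1/2}).$$
This proves (12).

Differentiating (7) gives $\|\nabla_1\tau_n-\nabla_1\tau\|\lesssim\sigma E\|r-R\|$. With (4), (12) and A7(a), uniformly near $u=0$,
$$\nabla_1H_n(u)=G_n-\{A+o_p(1)\}u+O_p(\|u\|^2)+o_p(n^{-1/2}). \tag{13}$$

Let $\hat u=O_p(n^{-1/2})$ be any local maximizer. If $\hat u_k\ne0$ for some $k>d_1$, the first-order condition gives
$$|p_\lambda'(|\hat u_k|)|=|\partial_kH_n(\hat u)|=O_p(n^{-1/2}).$$
By (2), this has probability tending to zero. The first-order conditions for $k\le d_1$, with (13) and B2, then give (11). ∎

*Remark.* Integrating (12) gives $|U_n(f_u-f_0)|\le o_p(1)(\|u\|^2+1/n)$. Under C1 this can replace (6), so Lemmas A.1 and A.2 are not needed.

## Appendix C. Counterexamples

In all three examples, $d=1$, $R$ is bounded, and $W$ is standard normal with density $\phi$ and independent of $R$. Assumptions A1–A6 of [1] hold by construction. Fix a smooth function $\chi$ supported in $[-1,1]$ with $0\le\chi\le\chi(0)=1$.

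Let $\kappa=E\{J(X_1,X_2)\mid\mathbf Z_1,\mathbf Z_2\}$, which has the sign of $W_{12}$. Then
$$P\tau(\cdot,0)-P\tau(\cdot,u)=E\big[|\kappa|\,I\{W_{12}(W_{12}+uR_{12})<0\}\big]. \tag{14}$$
By (7), A7(a) and A8 hold if two conditions are met. The first three $u$-derivatives of $F_x\{w+u(r-R)|R\}$ must be uniformly bounded, and (14) must be at least a positive multiple of $u^2$ near zero.

### Example 1 (small bandwidths)

Let $R=\pm1$ with equal probabilities, $\varepsilon\sim N(0,1)$, $T=s(W+\varepsilon)$ and $C=1$, so nothing is censored. With $\Phi$ the normal distribution function,
$$F_x'(t)=\phi(t)\{2\Phi(g(v)-t)-1\},\qquad\kappa=2\Phi(W_{12}/\sqrt2)-1.$$
So A7(a) and A8 hold. The density $\phi(w)\phi(g(v)-w)g'(v)$ has a bounded $w$-derivative and $0<v<1$, so both forms of A7(b) hold.

Take $\theta_0=0$ and $\sigma=n^{-\alpha}$ with $1<\alpha<2$. Use the LASSO with $\lambda=n^{-1/2}\log n$, which satisfies (2). Then
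$$H_n'(0)=\sum_iR_ic_i,\qquad c_i=\frac1{n(n-1)}\sum_{j\ne i}\operatorname{sgn}(V_i-V_j)\,s_n'(W_{ij}),$$
and the $c_i$ are independent of the $R_i$.

The number of pairs with $|W_{ij}|\le\sigma$ has mean of order $n^2\sigma\to\infty$ and variance $O(n^2\sigma+n^3\sigma^2)$. The expected number of triples with $|W_{ij}|\le\sigma$ and $|W_{il}|\le\sigma\log^2n$ is $o(n^2\sigma)$. So, with probability tending to one, at least a constant times $n^2\sigma$ subjects have one neighbor within $\sigma$ and no other within $\sigma\log^2n$.

Each such subject has $|c_i|\gtrsim1/(n^2\sigma)$, and hence $\sum c_i^2\gtrsim n^{\alpha-2}\gg\lambda^2$. By the Paley–Zygmund inequality, $|H_n'(0)|>\lambda$ with probability at least $3/16-o(1)$. On that event, zero is not a local maximizer, so sparsity fails.

### Example 2 (pointwise curvature)

In the same model take $\theta_0=1$, $\sigma=n^{-5/9}$ and $p_\lambda'(t)=1-\chi\{n(t-1)\}$. Then $a_n=b_n=0$. Also $B>0$, since $\nabla_1\tau(x,0)=rF_x'(w)$.

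Expansion (13) does not involve the penalty. It shows that, with probability tending to $1/2$, we have $H_n'(u)<0$ for $|u|\le1/n$ and $H_n'(u)<1$ for $|u|\le n^{-1/4}$. Then $Q_n'<0$ throughout $|u|\le n^{-1/4}$, and no local maximizer is $\sqrt n$ consistent.

### Example 3 (pointwise A7(b))

*The model.* Let $\theta_0=0$, $h_m=2^{-5\cdot m!}$ and $\rho_m=h_m^{2/3}$ for $m\ge1$. Let $\nu,\nu'$ be independent with a common smooth density supported in $[-1,1]$.

Take $R=\pm\rho_m$ with probability $2^{-m-1}$ each. Take $\varepsilon=10l+h_l\nu$ ("level $l$") with probability $2^{-l}$, and for now let $T=W+\varepsilon$.

With probability $1-\chi(W)$, put $C=\nu'-W^2$. Such a subject is censored before every observed event and contributes nothing to $H_n$. Otherwise, if $R=\pm\rho_m$, put
$$C=\begin{cases}10m+5+\nu'&\text{with probability }\tfrac12\{1+\cos(cW/h_m\pm\pi/4)\},\\10m-5+\nu'&\text{otherwise},\end{cases}$$
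where $c>0$ is a small constant. Observed events of level $l$ lie in $[10l-2,10l+2]$, and no censoring occurs in these intervals.

*The assumptions.* Suppose $\max(|r|,|R|)=\rho_m$. Then $F_x'(t|R)$ depends on $t$ only through $\phi\chi$, the cosine at scale $h_m$, and the probabilities $\Pr(t+10l+h_l\nu\le v)$ for $l\le m$. The $j$th $u$-derivative is therefore $O(\rho_m^jh_m^{1-j})=O(1)$ for $j\le3$.

Errors of different levels cancel in $\kappa$ when exchanged. This leaves
$$\kappa=\sum_l4^{-l}\pi_l(\mathbf Z_1)\pi_l(\mathbf Z_2)\psi(W_{12}/h_l),$$
where $\pi_l(\mathbf z)=\Pr(C>10l+2\mid\mathbf z)$ and $\psi(t)=E\operatorname{sgn}(t+\nu-\nu')$. The function $\psi$ is odd and Lipschitz with $\psi'(0)>0$. The term $l=1$ gives the quadratic lower bound in (14), so A7(a) and A8 hold.

Only finitely many scales affect $p^0$ on a bounded range of $v$, and $\partial p^0/\partial w$ decays exponentially as $v\to-\infty$. Hence $|\partial p^0/\partial w|\le K_0(v)$ for a positive continuous $K_0$ that is integrable at $-\infty$. The change of time $v\mapsto\int_{-\infty}^vK_0$ preserves all ranks, makes times positive, and bounds this derivative by one. So the pointwise form of A7(b) holds.

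*The failure.* Take $\sigma_n=n^{-5/9}$, so that C1 holds, and use the penalty of Example 1. Along $n=2^{9\cdot m!}$ we have $\sigma=h_m$. For $|u|\le Mn^{-1/2}$, consider
$$EH_n'(u)=\tfrac12E\{\kappa R_{12}\,s_n'(W_{12}+uR_{12})\}.$$
The terms $l<m$ of $\kappa$ contribute $O(n^{-1/2}/h_{m-1})=n^{-1/2+o(1)}$. The terms $l>m$ contribute $O(\rho_{m+1})$.

In the term $l=m$ we have $|R_1|,|R_2|\le\rho_m$, so $uR_{12}/h_m\to0$. Substitute $W_{12}=h_mt$. By the Riemann–Lebesgue lemma, the integral over $W_2$ of $(\pi_m\phi)(W_1,R_1)\,(\pi_m\phi)(W_2,R_2)$ tends to
$$\tfrac18(2\mp\sin ct)\int\chi^2\phi^2\quad\text{if }(R_1,R_2)=(\pm\rho_m,\mp\rho_m),$$
and to an even function of $t$ otherwise. Now $\psi s'$ is odd, and $\int\psi(t)s'(t)\sin(ct)\,dt>0$ for small $c$. Thus, uniformly in $u$,
$$-EH_n'(u)\asymp16^{-m}\rho_m=n^{-10/27+o(1)}.$$

Finally, the variance formula for U-statistics gives $\operatorname{Var}H_n'(0)=O(1/n)$ and $\operatorname{Var}H_n''(u)=O\{1/(n\sigma^2)\}$. Integrating in $u$ shows that $H_n'-EH_n'=O_p(n^{-4/9})$ uniformly on the interval.

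The mean therefore dominates both the fluctuation and $\lambda$. With probability tending to one along this subsequence, $Q_n$ is strictly decreasing on $|u|\le Mn^{-1/2}$, and both printed theorems fail.
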